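# Joint Low-Rank Factorizations with Non-Generic Unshared Components: Identifiability and a Polynomial-Time Algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider two matrices that share components which are vectorized rank-one $I\times J$ matrices. Each matrix also has an unshared part and a mixing matrix of full column rank. The unshared factors are fixed and need not be generic; only the shared factors are generic, given the unshared ones. Let $n=\max(I,J)$ and fix $\varepsilon>0$. We assume that each matrix has rank at most $IJ-\varepsilon n^2$ and that the intersection of the two unshared ranges is $\varepsilon$-spread. This deterministic condition holds in particular when the intersection is trivial. For large $n$, we give a randomized polynomial-time algorithm that confines every shared component to a pair of subspaces of dimension at most $\lceil12/\varepsilon\rceil$, and returns the shared factors whenever they are unique. We also give a deterministic condition on the unshared factors that ensures uniqueness. As special cases, generic rank-one matrices planted in a generic space of $n\times n$ matrices can be found up to dimension $(1-\varepsilon)n^2$, and every bilinear system with an $\varepsilon$-spread kernel and a generic planted solution can be solved in polynomial time. The data are noiseless, arithmetic and eigenvalue computations are exact, and the exponent of the running time depends on $\varepsilon$.**

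***Index Terms*—Coupled decompositions, shared and unshared components, canonical polyadic decomposition (CPD), identifiability, rank-one matrices in a subspace, bilinear inverse problems.**

## I. Introduction

When two data sets are fused, some components occur in both and others, such as interference or sensor artifacts, occur in only one. Sørensen and Sidiropoulos [1] modeled this by a joint factorization with rank-one shared components and unstructured unshared components; see [2] for more than two data sets. They gave two conditions under which the shared components can be computed. The first requires, among other things, that all shared and unshared columns together be linearly independent. The second requires that a linear system built from $2\times2$ minors have a kernel of minimal dimension. This leaves a basic question open: against which unshared components can the shared ones be recovered efficiently?

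The task is to find rank-one matrices in a subspace, which is NP-hard in general [3]. Linearization methods for it were developed in [4], [5]. For a subspace of $n\times n$ matrices spanned by generic rank-one matrices and further generic matrices, Johnston, Lovitz and Vijayaraghavan [6] proved polynomial-time recovery up to dimension $(n-1)^2/4$. Dastidar, Weicht and Wein [7] improved this to $(n-1)(n-2)/2$. Derksen, Johnston and Lovitz [8] reached $(1-\varepsilon)n^2$ for certifying that a generic subspace contains no rank-one matrix, and [7] lists the extension to planted components as open. All three guarantees assume that the non-planted part is generic. In the model of [1], however, this is the part over which one has no control. It may be highly structured, and it may itself encode a hard instance of the problem.

In this paper we remove that genericity assumption. We fix the unshared factors and then take the shared factors generic. Suppose that both data matrices have rank at most $IJ-\varepsilon n^2$, and that the unshared ranges intersect trivially or, more generally, in an $\varepsilon$-spread subspace (Section II). Theorem 2 shows that the shared factors can then be computed in polynomial time, in exact arithmetic, whenever they are unique. Theorem 1 gives a deterministic condition for uniqueness. To our knowledge, Theorem 2 is the first guarantee for a non-generic unshared part in this range of dimensions. It does not follow from a finer analysis of the usual linearization: Section III-C gives an instance that it covers and on which the linearization condition fails at every constant level.

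Several ingredients are borrowed. Counting equations by means of Hilbert functions is also the basis of [8]. Tangent space arguments for identifiability are standard [9], and Jacobian matrices are used to invert rational maps in [10]. We also use Topkis' monotonicity argument [11] and a stabilization step in the spirit of the pinning lemma [12].

### A. Notation and tools

Let $E=\mathbb C^I$, $F=\mathbb C^J$, $V=E\otimes F$ and $n=\max(I,J)$. The tangent space at a rank-one matrix $x=a\otimes b$ is $T_x=a\otimes F+E\otimes b$, of dimension $I+J-1<2n$. For subspaces $S,Y\subseteq V$ we write
$$\operatorname{rk}_S(Y)=\dim(S+Y)-\dim S,$$
and $S^\perp$ denotes the space of linear forms vanishing on $S$. A *random* vector is standard complex Gaussian. A random rank-one matrix is the product of two independent random vectors. We abbreviate "almost surely" to a.s. The following facts will be used.

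**(P1)** A random rank-one matrix a.s. avoids a given proper subspace. The subspaces that we build from random rank-one matrices have constructible graphs, so their dimensions are a.s. constant.

**(P2)** If $S_\nu\subseteq S'_\nu$ for $\nu=1,2$, then
$$\dim(S_1'\cap S_2')-\dim(S_1\cap S_2)\le\sum_\nu(\dim S'_\nu-\dim S_\nu).$$

**(P3)** If $m_0$ has maximal rank in a linear space of bilinear forms, then every $m$ in that space vanishes on pairs $(g,Z)$ from the left and right kernels of $m_0$ [13]. Indeed, border a maximal nonsingular block of $m_0$ with $g$ and $Z$. The corresponding minor of $m_0+tm$ is a nonzero constant times $t\,m(g,Z)+O(t^2)$, and it must vanish.

**(P4)** Let $S$ be a fixed subspace and $p$ a random rank-one matrix. Then a.s. every rank-one $q\in(S+\mathbb Cp)\setminus S$ satisfies $S+T_q=S+T_p$. To see this, consider the map $(a,b)\mapsto a\otimes b \bmod S$ and the closure of its image. By generic smoothness [14, Prop. III.10.6], the class of $p$ is a.s. a smooth point of that closure and a regular value. The differential at every preimage therefore has the same range.

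**(P5)** (Trisecant lemma [9], [15, Thm. 4.6.14].) Let $Y$ be an irreducible closed cone that spans its ambient space, and let $R\le\operatorname{codim}Y$. Then the span of $R$ generic points of $Y$ meets $Y$ only in their multiples.

We count exact arithmetic operations and comparisons on real and imaginary parts, draws of random numbers, and computations of roots of univariate polynomials, that is, of eigenvalues. This is a randomized version of the real model used in [6]. The next two operations take polynomial time when the number $\kappa$ of real variables is fixed.

**(P6)** Let $M(\theta)$ be a complex matrix whose entries are polynomials in $\theta\in\mathbb R^\kappa$. Let $\Pi_j(\theta)$ be the coefficient of $t^{j-1}$ in $\operatorname{adj}(t\,\mathrm{Id}+M^HM)$. It is polynomial in $\theta$ and can be computed by interpolation. Diagonalizing $M^HM$ shows that, whenever $\dim\ker M(\theta)=j\ge1$, the matrix $\Pi_j(\theta)$ is a positive multiple of the orthogonal projector onto that kernel (cf. [16]).

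**(P7)** Given real polynomials $P,Q$ on $\mathbb R^\kappa$, one can find a point with $P=0$ and $Q\ne0$, or decide that none exists, in time polynomial in their degrees. Cylindrical algebraic decomposition does this, and also solves semialgebraic problems of bounded size in a bounded number of operations [17, Ch. 11].

## II. Joint low-rank factorizations with non-generic unshared components

As in [1], we observe
$$\mathbf X^{(\nu)}=(\mathbf A\odot\mathbf B)\,\mathbf C^{(1,\nu)T}+\mathbf M^{(2,\nu)}\mathbf C^{(2,\nu)T},\qquad \nu=1,2. \tag{1}$$
Here $\mathbf A\in\mathbb C^{I\times R}$ and $\mathbf B\in\mathbb C^{J\times R}$ are the shared factors, $R\geq1$, and $\odot$ is the Khatri–Rao product. The unshared factor $\mathbf M^{(2,\nu)}\in\mathbb C^{IJ\times R_{2,\nu}}$ and the mixing matrix $[\mathbf C^{(1,\nu)},\mathbf C^{(2,\nu)}]$ have full column rank. Put $K_\nu=R+R_{2,\nu}$, $p_r=a_r\otimes b_r$ and $W_\nu=\operatorname{range}\mathbf M^{(2,\nu)}$. The data determine
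$$U_\nu=\operatorname{range}\mathbf X^{(\nu)}=W_\nu+\operatorname{span}\{p_1,\dots,p_R\},\qquad U=U_1\cap U_2 .$$

Throughout, $W_1$ and $W_2$ are fixed but unknown, and the $p_r$ are independent random rank-one matrices. Thus *generic* means outside a null set, which may depend on $W_1$ and $W_2$. We always have $K_\nu<IJ$, so $\dim U_\nu=K_\nu$ a.s.

The shared factors are *unique* if every factorization (1) of the same sizes has the same $p_r$, up to order and scaling. This is equivalent to $U$ containing no rank-one matrices other than multiples of the $p_r$. Indeed, the shared columns of any such factorization are independent and lie in $U$. Conversely, an additional rank-one matrix in $U$ can be exchanged for one of the $p_r$, and the resulting set can be completed to bases of $U_1$ and $U_2$. We call $p_r$ *isolated* if $\mathbb Cp_r$ is an isolated point of the projective set of rank-one matrices in $U$.

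Some restriction on the unshared factors is unavoidable. If $W_1\cap W_2$ contains $E'\otimes F$, then the ranges $U_\nu$ do not change when a vector of $E'$ is added to $a_r$. The following condition excludes such concentration.

*Definition 1:* A subspace $S\subseteq V$ is *$\varepsilon$-spread* if, for all subspaces $E'\subseteq E$ and $F'\subseteq F$,
$$\operatorname{rk}_S(E'\otimes F)\ge\varepsilon n\dim E',\qquad \operatorname{rk}_S(E\otimes F')\ge\varepsilon n\dim F'. \tag{2}$$

A subspace of an $\varepsilon$-spread space is $\varepsilon$-spread. The zero space is $\varepsilon$-spread when $\min(I,J)\ge\varepsilon n$. Our algorithm needs the condition
$$\begin{cases}W_1\cap W_2\text{ is }\varepsilon\text{-spread},\\ K_\nu\le IJ-\varepsilon n^2,\quad \nu=1,2.\end{cases} \tag{3}$$
The second line implies $\min(I,J)\ge\varepsilon n$, so the first line is automatic when $W_1\cap W_2=0$. The choice $W_1=W_2$ is allowed and describes a single data matrix.

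## III. Identifiability conditions and computation of the shared components

### A. Identifiability from tangent spaces

Consider a subspace $W$ such that, for all subspaces $E'\subseteq E$ and $F'\subseteq F$,
$$\operatorname{rk}_W(E'\otimes F+E\otimes F')\ge\begin{cases}n&\text{if }\dim E'=\dim F'=1,\\ I+J&\text{if }\dim E'=\dim F'=2.\end{cases} \tag{4}$$
Let $p=a\otimes b$ be random, and let $q=a'\otimes b'\in(W+\mathbb Cp)\setminus W$, scaled so that $q-p\in W$. We show that a.s. this forces $q=p$.

Suppose first that $a'\nparallel a$ and $b'\nparallel b$. Then $T_p+T_q$ has the form in the second case of (4). By (P4) its rank modulo $W$ is at most $I+J-1$, a contradiction.

Suppose next that $b'\parallel b$. We may take $b'=b$, so that $c=a'-a$ satisfies $c\otimes b\in W$. Among the maps $E\to V/W$ given by $u\mapsto u\otimes e$ with $e\in F$, the one with $e=b$ a.s. has maximal rank. Hence (P3) gives $c\otimes F\subseteq W+E\otimes b$. If $c\ne0$, then
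$$\operatorname{rk}_W(c\otimes F+E\otimes b)=\operatorname{rk}_W(E\otimes b)\le I-1,$$
contrary to (4). So $q=p$. The case $a'\parallel a$ is symmetric.

Now suppose that $K_\nu\le(I-1)(J-1)$. The closure of the image of the rank-one matrices in $V/W_\nu$ is an irreducible spanning cone of codimension at least $R$. By (P5), every rank-one $q\in U_\nu\setminus W_\nu$ lies in $W_\nu+\mathbb Cp_r$ for some $r$. If $W_\nu$ satisfies (4), then $q$ is a multiple of $p_r$. We have proved the following.

*Theorem 1:* Suppose that $W_1$ and $W_2$ satisfy (4) and that $K_1,K_2\le(I-1)(J-1)$. Then, for generic $\mathbf A$ and $\mathbf B$, every rank-one matrix in $U$ is a multiple of some $p_r$ or lies in $W_1\cap W_2$. In particular, the shared factors are unique if $W_1\cap W_2$ contains no rank-one matrix.

The bound $I+J$ in (4) cannot be lowered. For $I=J$, the skew-symmetric matrices contain no rank-one matrix and satisfy (4) with $I+J-1$ in its place. Yet if $W_1$ and $W_2$ both equal this space, then $b_r\otimes a_r\in U$.

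### B. Computation in polynomial time

We now assume (3) with $0<\varepsilon\le1$, and we do not assume (4). Set
$$\gamma=\varepsilon/2,\qquad k=\lceil12/\varepsilon\rceil,\qquad \eta=1/(4k^2),\qquad d=44k^2,$$
and suppose that $n\ge d$. Let $h$ be the largest integer with $2^h\le n/(2k^2)$, and put $t_i=2^{h-i}$ for $0\le i\le h$. Then $h\geq1$ and
$$\eta n^2\le nt_0,\qquad (kt_{i-1})^2\le nt_i\quad(1\le i\le h). \tag{5}$$

The plan is to treat one component at a time, regarding the others as part of the unshared data. Low-degree equations first determine this component up to a bounded number of parameters, modulo fixed subspaces $E_0\subset E$ and $F_0\subset F$. We then remove this fixed uncertainty in $h$ rounds, halving the bound on its dimension in each round.

#### 1) Adding shared components preserves spreadness

Extend $p_1,\dots,p_R$ to an infinite sequence of independent random rank-one matrices. Put
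$$S^t_\nu=W_\nu+\operatorname{span}\{p_1,\dots,p_t\},\qquad S^t=S_1^t\cap S_2^t .$$
For a subspace $S$, define a function on the subspaces of $E$ by
$$\varphi_S(E')=\gamma n\dim E'-\operatorname{rk}_S(E'\otimes F).$$
It is supermodular, so it has a largest maximizer $D(S)$. For $S\subseteq S'$, the difference
$$\varphi_{S'}(E')-\varphi_S(E')=\dim\big(S'\cap(S+E'\otimes F)\big)-\dim S$$
increases with $E'$. With $D=D(S)$ and $D'=D(S')$ we obtain
$$\varphi_{S'}(D+D')-\varphi_{S'}(D')\ge\varphi_S(D+D')-\varphi_S(D')\ge\varphi_S(D)-\varphi_S(D\cap D')\ge0 .$$
Hence $D\subseteq D'$.

The dimensions of the spaces $D(S^t)$ are thus nondecreasing, a.s. constant, and at most $n$. So for some $t$ with $R+n\le t\le R+2n$ we have $D(S^t)=D(S^{t-1})$ a.s. Replacing $p_t$ by an independent copy therefore leaves $D(S^t)$ unchanged a.s. By symmetry the same is true of each of $p_1,\dots,p_t$. Replacing them one at a time shows that $D(S^t)$ a.s. equals a deterministic subspace $D$.

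Since $V/(W_1\cap W_2)$ embeds in $V/W_1\oplus V/W_2$, condition (3) gives an index $\nu$ with $\operatorname{rk}_{W_\nu}(D\otimes F)\ge\gamma n\dim D$. Since $D$ is deterministic, (P1) gives
$$\operatorname{rk}_{S^t}(D\otimes F)\ge\operatorname{rk}_{S^t_\nu}(D\otimes F)=\min\{\operatorname{rk}_{W_\nu}(D\otimes F),\ IJ-R_{2,\nu}-t\}.$$
The last entry is at least $\varepsilon n^2-2n\ge\gamma n^2$. Hence $\max\varphi_{S^t}=\varphi_{S^t}(D)\le0$. This is the first inequality in (2) for $S^t$, with constant $\gamma$, and it passes to $S^s\subseteq S^t$ for $s\le t$. The second inequality follows by symmetry.

*Lemma 1:* For every $s\le R+n$, the space $S^s$ is a.s. $\gamma$-spread.

#### 2) Tangent spaces from equations of bounded degree

For a subspace $S$, let $\mathcal I(S)$ be the space of forms of degree $d$ on $V$ that are invariant under translation by $S$ and vanish on all rank-one matrices. For a rank-one matrix $x$, define
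$$\Theta_S(x)=\bigcap_{f\in\mathcal I(S)}\ker df_x .$$
This space contains $S+T_x$, increases with $S$, and can be computed by linear algebra in time $n^{O(d)}$. Call $x$ *regular* for $S$ if $\dim\Theta_S(x)$ is minimal. The regular points form a dense Zariski open set, on which $\Theta_S$ is continuous.

We first show that
$$\dim\Theta_S(x)\le\dim S+\eta n^2\quad\text{for regular }x. \tag{6}$$
Suppose not, and choose $S'\supseteq S$ such that $S'/S$ is a complement of $\Theta_S(x)/S$. Then $S'$ has codimension greater than $\eta n^2$, and $S'+\Theta_S(x')=V$ for all rank-one $x'$ near $x$.

The forms of degree $d$ on $V/S'$ span a space of dimension at least $(\eta n^2)^d/d!$. Substituting $u\otimes w$ maps them to forms of bidegree $(d,d)$ in $(u,w)$, which span a space of dimension at most $(2n)^{2d}/d!^2$. The ratio of these two numbers is
$$d!\,(\eta/4)^d>\big(d\eta/(4\mathrm e)\big)^d>1 .$$
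So some nonzero form on $V/S'$ of degree at most $d$ vanishes on the rank-one matrices. Take one of least degree. By minimality, its differential does not vanish at a generic rank-one matrix. Multiplying it by a power of a nonzero element of $S'^\perp$ gives $f\in\mathcal I(S')\subseteq\mathcal I(S)$ with the same property. But $df_{x'}$ annihilates $S'+\Theta_S(x')=V$ for all rank-one $x'$ near $x$. This contradiction proves (6).

Next let $x_j=u_j\otimes w_j$, $1\le j\le t$, be regular for $S$. Put $\widetilde S=S+\sum_jT_{x_j}$, and let $q=c\otimes e$ be regular for $\widetilde S$. The matrix
$$x_j(\tau)=(u_j+\tau c)\otimes(w_j+\tau e)$$
is congruent to $\tau^2q$ modulo $\widetilde S$. For $f\in\mathcal I(\widetilde S)\subseteq\mathcal I(S)$ we therefore have $df_{x_j(\tau)}=\tau^{2d-2}df_q$. It follows that $\Theta_S(x_j(\tau))\subseteq\Theta_{\widetilde S}(q)$ for $\tau\ne0$, and by continuity also for $\tau=0$. Applying (6) to $\widetilde S$ gives the following bound, in which the term $\eta n^2$ appears only once.

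*Lemma 2:* For every subspace $S$ and independent random rank-one matrices $x_1,\dots,x_t$, a.s.
$$\dim\sum_{j\le t}\Theta_S(x_j)\le\dim S+2nt+\eta n^2 .$$

#### 3) The fixed part of the uncertainty

Draw independent random rank-one matrices $x_{i,j}$ for $0\le i\le h$ and $1\le j\le t_i$. For a pair of subspaces $\mathbf S=(S_1,S_2)$, define recursively
$$\Theta^0_{\mathbf S}(x)=\Theta_{S_1}(x)\cap\Theta_{S_2}(x),\qquad \Theta^i_{\mathbf S}(x)=\bigcap_{\nu=1,2}(S_\nu+N_{i-1}+T_x)\quad(i\ge1),$$
$$\mathcal E^i_{\mathbf S}(x)=\{c:\ c\otimes F\subseteq\Theta^i_{\mathbf S}(x)\},\qquad \mathcal F^i_{\mathbf S}(x)=\{e:\ E\otimes e\subseteq\Theta^i_{\mathbf S}(x)\},$$
$$E_i=\sum_{j\le t_i}\mathcal E^i_{\mathbf S}(x_{i,j}),\qquad F_i=\sum_{j\le t_i}\mathcal F^i_{\mathbf S}(x_{i,j}),\qquad N_i=E_i\otimes F_i .$$
All these spaces increase with $\mathbf S$. For $x=u\otimes w$ we have $u\in\mathcal E^i_{\mathbf S}(x)$ and $w\in\mathcal F^i_{\mathbf S}(x)$.

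Suppose that $\mathbf S$ is fixed and that $S=S_1\cap S_2$ is $\gamma$-spread. We show by induction that $\dim E_i,\dim F_i\le kt_i$ a.s. The space $\sum_j\Theta^i_{\mathbf S}(x_{i,j})$ contains $S$, and its dimension exceeds $\dim S$ by at most $6nt_i$:

- For $i=0$, Lemma 2 and (P2) bound the excess by $2(2nt_0+\eta n^2)$.
- For $i\ge1$, the induction hypothesis and (P2) bound it by $2(2nt_i+(kt_{i-1})^2)$.

In both cases (5) gives $6nt_i$. This space contains $E_i\otimes F$, so spreadness gives $\dim E_i\le6t_i/\gamma\le kt_i$, and likewise for $F_i$. For $i=h$ we have $t_h=1$, and the same computation applies to every rank-one matrix in place of $x_{h,1}$.

Now condition on the levels below $i$, and add up the spaces $\mathcal E^i_{\mathbf S}(x)$ for successive independent random $x$. The increments in dimension are a.s. constant by (P1). They are nonincreasing by submodularity and exchangeability. The first $t_i$ of them sum to at most $kt_i$, so the next is at most $k$.

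*Lemma 3:* Let $S_1\cap S_2$ be $\gamma$-spread. Then a.s. the following statements hold, together with their analogues for $F$.

(a) $\dim E_i\le kt_i$ for all $i$.

(b) For a further independent random $x$, the space $\mathcal E^i_{\mathbf S}(x)$ has dimension at most $k$ modulo $E_i$.

(c) $\dim\mathcal E^h_{\mathbf S}(x)\le k$ for every rank-one $x$.

The algorithm will compute $E_i$ and $F_i$ from the data, but the analysis needs them to be independent of the component being sought. We arrange this by padding.

Let $g(s)$ be the a.s. value of $\sum_{i<h}(\dim E_i+\dim F_i)$ for the pair $(S_1^s,S_2^s)$. It is nondecreasing in $s$. By Lemmas 1 and 3, it is at most $4kt_0\le n$ for $s\le R+n$. Hence $g(s)=g(s-1)$ for some $s$ with $R\le s\le R+n$. The pair $(S_1^s,S_2^s)$ is obtained by adding the same $s-R$ random rank-one matrices to $U_1$ and $U_2$. The algorithm can therefore try every such $s$.

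From now on we fix this $s$ and an index $r\le R$, and write $p=a\otimes b$ for $p_r$. Let $S_\nu=S^s_\nu$, and let $S_\nu^-$ be the same span with $p$ left out, so that $S_\nu=S_\nu^-+\mathbb Cp$. The pair $\mathbf S^-$ is contained in $\mathbf S$ and is distributed as $(S_1^{s-1},S_2^{s-1})$. Equality of dimensions gives the next lemma.

*Lemma 4:* A.s., the pairs $\mathbf S$ and $\mathbf S^-$ yield the same spaces $E_i,F_i$ for all $i<h$.

Thus $p$ is independent of $E_i$, $F_i$ and $S_\nu^-+N_i$ for $i<h$. These are proper subspaces, because $kt_0<\varepsilon n\le\min(I,J)$ and $(kt_0)^2<\varepsilon n^2-n$. Hence a.s.
$$a\notin E_i,\qquad b\notin F_i,\qquad p\notin S_\nu^-+N_i\qquad(i<h,\ \nu=1,2). \tag{7}$$
The computations below use only $\mathbf S$ and do not depend on $r$.

#### 4) Separating one component from the rest

An *$i$-cover* is a list of polynomial maps $\alpha:\mathbb R^{2k+2}\to E$ and $\beta:\mathbb R^{2k+2}\to F$ with the following property. Some $\alpha$ takes a value in $\lambda a+E_i$ with $\lambda\ne0$, and some $\beta$ takes a value in $\mu b+F_i$ with $\mu\neq0$. We construct the maps $\alpha$ of a $0$-cover; the maps $\beta$ are obtained symmetrically.

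Let $\Lambda$ be the bigraded ring of polynomials in $(u,w)\in E\times F$, modulo the bilinear forms $y(u\otimes w)$ with $y\in S_1^\perp+S_2^\perp$. Put
$$L=E_0^\perp\subseteq E^*,\qquad \mathcal G=\Lambda_{2d-2,\,2d-2},\qquad \mathcal K=(\Lambda_{2d-1,\,2d-2})^* .$$
On $L\times\mathcal G\times\mathcal K$ consider the trilinear form
$$\psi(\ell,g,Z)=Z\big(\ell(u)\,g\big).$$
It can be computed in time $n^{O(d)}$. We exhibit a special element of $\mathcal K$ and a special element of $\mathcal G$.

Since $p\in S_1\cap S_2$, evaluation at $(a,b)$ defines $Z_*\in\mathcal K$, and
$$\psi(\ell,g,Z_*)=\ell(a)\,g(a,b). \tag{8}$$
By (7) there are $y_\nu\in(S_\nu^-)^\perp$ with $y_\nu(p)=1$. Let $g_*\in\mathcal G$ be the class of $\big(y_1(u\otimes w)\,y_2(u\otimes w)\big)^{d-1}$. Then $g_*(a,b)=1$.

Take $f\in\mathcal I(S_\nu^-)$ and $e\in F$. Differentiating $f(u\otimes w)=0$ with respect to $w$ in the direction $e$ gives
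$$df_{u\otimes w}(u\otimes e)=0 .$$
Each partial derivative $\phi$ of $f$ is a form of degree $d-1$ in $y_\nu$ and a basis of $S_\nu^\perp$. Modulo the ideal generated by $S_\nu^\perp$, it therefore equals $\phi(p)\,y_\nu^{d-1}$. Consequently
$$y_\nu(u\otimes w)^{d-1}\;df_p(u\otimes e)=0\quad\text{in }\Lambda .$$
As $\nu$, $f$ and $e$ vary, the linear forms $u\mapsto df_p(u\otimes e)$ span the annihilator of $\mathcal E^0_{\mathbf S^-}(p)$. Hence
$$\psi(\ell,g_*,\cdot)=0\quad\text{for all }\ell\in L_*:=\big(E_0+\mathcal E^0_{\mathbf S^-}(p)\big)^\perp. \tag{9}$$
By Lemma 3(b), applied to $\mathbf S^-$, the space $L_*$ has codimension at most $k$ in $L$. It lies in $H=\{\ell\in L:\ell(a)=0\}$, which is a hyperplane of $L$ by (7).

Draw random $\ell_0,\dots,\ell_{k+1}\in L$. For $\theta\in\mathbb C^{k+1}\cong\mathbb R^{2k+2}$, put $m_j=\ell_j-\theta_j\ell_0$ for $1\le j\le k+1$, and define
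$$\begin{aligned}\mathcal K(\theta)&=\{Z:\ \psi(m_j,\cdot,Z)=0\text{ for }1\le j\le k\},\\ \mathcal K^+(\theta)&=\{Z\in\mathcal K(\theta):\ \psi(m_{k+1},\cdot,Z)=0\},\\ \mathcal G(\theta)&=\{g:\ \psi(m_{k+1},g,Z)=0\text{ for all }Z\in\mathcal K(\theta)\}.\end{aligned}$$
Consider the value $\theta^*_j=\ell_j(a)/\ell_0(a)$. There, given $\ell_0$, the $m_j$ are independent nondegenerate Gaussian vectors in $H$. This has two consequences a.s.

First, $H=L_*+\operatorname{span}\{m_1,\dots,m_k\}$. By (9), $\psi(m,g_*,Z)=0$ for all $m\in H$ and $Z\in\mathcal K(\theta^*)$. In particular $g_*\in\mathcal G(\theta^*)$. Also $Z_*\in\mathcal K^+(\theta^*)$ by (8).

Second, among the bilinear forms $\psi(m,\cdot,\cdot)$ on $\mathcal G\times\mathcal K(\theta^*)$ with $m\in H$, the one with $m=m_{k+1}$ has maximal rank. Its kernels are $\mathcal G(\theta^*)$ and $\mathcal K^+(\theta^*)$. By (P3), for all $g$ and $Z$ in these kernels, the functional $\psi(\cdot,g,Z)$ vanishes on $H$. As an element of $L^*=E/E_0$, it is therefore a multiple of the class of $a$. By (8) this multiple is nonzero for $(g_*,Z_*)$, and hence for almost every pair in the two kernels.

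It remains to turn this into polynomial maps. Guess the dimensions of $\mathcal K(\theta^*)$, $\mathcal K^+(\theta^*)$ and $\mathcal G(\theta^*)$; there are polynomially many guesses. For the correct guess, three applications of (P6) give polynomial matrices whose ranges at $\theta^*$ are these three spaces. Here the first matrix is used to write the equations for the third. Multiply the last two by fresh random vectors to obtain $Z(\theta)$ and $g(\theta)$. Let $\alpha(\theta)$ be the image of $\psi(\cdot,g(\theta),Z(\theta))$ under a fixed linear section $E/E_0\to E$.

*Lemma 5:* In polynomial time one can compute a list of polynomially many maps of polynomial degree that is a.s. a $0$-cover.

#### 5) Shrinking the fixed part

Let $i<h$. Call a rank-one matrix $q$ an *$i$-representative* if
$$q\in(S_\nu+N_i)\setminus(S_\nu^-+N_i)\quad\text{for }\nu=1,2 .$$
We pass from an $i$-cover to an $i$-representative, and from there to the next level.

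Put $Y_i=(S_1+N_i)\cap(S_2+N_i)$. For each pair $\alpha=\alpha(\theta)$, $\beta=\beta(\theta')$ of maps in the cover, consider the linear system
$$v:=\sigma\,\alpha\otimes\beta+a'\otimes\beta+\alpha\otimes b'\in Y_i \tag{10}$$
in the unknowns $(\sigma,a',b')\in\mathbb C\times E_i\times F_i$. A solution gives a matrix
$$q=(\sigma\alpha+a')\otimes(\sigma\beta+b')\equiv\sigma v\pmod{N_i},$$
which lies in $Y_i$. For each guess of the dimension of the solution space, apply (P6) and multiply by a fresh random vector. This produces polynomially many polynomial maps $q(\theta,\theta')$ on $\mathbb R^{4k+4}$, whose values have rank at most one.

By (7) we may now choose linear forms $y_\nu$ that vanish on $S_\nu^-+N_i$ and satisfy $y_\nu(p)=1$. A rank-one $q\in Y_i$ is an $i$-representative exactly when $y_1(q)y_2(q)\ne0$. For the right maps and parameters, (10) has the solution
$$\sigma=1,\qquad a'=\lambda a-\alpha,\qquad b'=\mu b-\beta,$$
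for which $v\equiv\lambda\mu p \pmod{N_i}$. So none of the three linear forms $\sigma$, $y_1(v)$, $y_2(v)$ vanishes identically on the solution space. A.s., therefore, one of our maps takes an $i$-representative as a value.

The forms $y_\nu$ are unknown, so we select values greedily. For each map in turn, we repeatedly look for a value $q\in Y_i$ such that $q\otimes q$ is outside the span of the tensors $q'\otimes q'$ of the values already selected. Written with sums of squared moduli, each search is an instance of (P7). At most $(IJ)^2$ values are selected in total. The linear functional $y_1\otimes y_2$ is nonzero on $q\otimes q$ for some value $q\in Y_i$, and hence for some selected value. The selected list thus contains an $i$-representative $q$.

Apply (P4) to the two spaces $S_\nu^-+N_i$, which are independent of $p$. Since $p\in T_p$, we get
$$S_\nu+N_i+T_q=S_\nu^-+N_i+T_p,\qquad\text{and hence}\qquad\Theta^{i+1}_{\mathbf S}(q)=\Theta^{i+1}_{\mathbf S^-}(p). \tag{11}$$
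The computable spaces $\mathcal E^{i+1}_{\mathbf S}(q)$ and $\mathcal F^{i+1}_{\mathbf S}(q)$ therefore contain $a$ and $b$. There are two cases.

- If $i+1<h$, then (11), Lemma 4 and Lemma 3(b) for $\mathbf S^-$ show that these spaces have dimension at most $k$ modulo $E_{i+1}$ and $F_{i+1}$. For every selected matrix that passes this dimension test, parametrize the two quotients linearly and lift the parametrizations to $E$ and $F$. The resulting maps form an $(i+1)$-cover.
- If $i+1=h$, then both spaces have dimension at most $k$ by Lemma 3(c).

*Lemma 6:* From an $i$-cover of polynomial size and degree, one can compute in polynomial time the following objects, which are a.s. correct. For $i<h-1$, one obtains an $(i+1)$-cover consisting of at most $2(IJ)^2$ linear maps. For $i=h-1$, one obtains at most $(IJ)^2$ pairs of subspaces of dimension at most $k$, one of which contains $(a,b)$.

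#### 6) Combination of the steps

For each amount of padding $0,1,\dots,n$, the algorithm computes the spaces $E_i,F_i$, builds a $0$-cover by Lemma 5, and applies Lemma 6 for $i=0,\dots,h-1$. It keeps all resulting pairs $(\mathcal E,\mathcal F)$ of dimension at most $k$. The size and degree of the covers do not grow from round to round, so the total time is polynomial. For the amount of padding in Lemma 4, the conclusion of Lemma 6 holds a.s. for all $r\le R$ at once.

Finally, for each pair, compute the isolated rank-one matrices in $U\cap(\mathcal E\otimes\mathcal F)$. After linear elimination this involves at most $k^2$ bilinear equations in at most $2k$ unknowns, so (P7) applies. A component that is isolated in $U$ is also isolated in this smaller space. By Fubini's theorem, for almost every $(\mathbf A,\mathbf B)$ all the above events have probability one over the choices of the algorithm. This proves our main result.

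*Theorem 2:* Fix $0<\varepsilon\le1$ and let $k=\lceil12/\varepsilon\rceil$. There is a randomized algorithm that uses $n^{O_\varepsilon(1)}$ operations in the model of Section I-A and has the following property. Let $n\ge44k^2$, and let the unshared factors be any matrices for which (3) holds. For generic $\mathbf A$ and $\mathbf B$, given only $U_1$ and $U_2$, it returns with probability one:

(a) a list of pairs $(\mathcal E,\mathcal F)$ of subspaces of dimension at most $k$, such that every $(a_r,b_r)$ lies in some $\mathcal E\times\mathcal F$;

(b) a list of rank-one matrices in $U$ that contains, up to scaling, every isolated $p_r$.

In particular, whenever the shared factors are unique, list (b) consists exactly of $p_1,\dots,p_R$, up to scaling and repetition.

If only the first matrix is well behaved, with $W_1$ being $\varepsilon$-spread and $K_1\le IJ-\varepsilon n^2$, one can run the algorithm on $(U_1,U_1)$ and use $U$ only in the final step. The conclusions then hold with no assumption on $W_2$.

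### C. Consequences and an example

When $W_1\cap W_2=0$, only the dimension bound in (3) remains. This gives a statement with no further restriction on the unshared factors.

*Corollary 1:* Let $W_1\cap W_2=0$, $K_1,K_2\le IJ-\varepsilon n^2$ and $n\ge44k^2$. Then generic shared factors are computed in polynomial time whenever they are unique. They are unique if, in addition, $W_1$ and $W_2$ satisfy (4).

The last sentence follows from Theorem 1, since $\varepsilon n^2\ge I+J$.

Next take $I=J=n$ and $W_1=W_2=W$. Lemma 1, applied with zero unshared factors, shows that $\gamma$-spread subspaces exist in every dimension up to $(1-\varepsilon)n^2$. Spreadness is a Zariski open condition, because Grassmannians are complete. A generic $W$ of such a dimension is therefore $\gamma$-spread. Uniqueness in the generic case is classical up to dimension $(n-1)^2$ [15]; see also [7]. Theorem 2 with $\varepsilon/2$ in place of $\varepsilon$ now yields the following.

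*Corollary 2:* Fix $\varepsilon>0$ and let $n$ be large. Let a space of $n\times n$ matrices of dimension at most $(1-\varepsilon)n^2$ be spanned by generic rank-one matrices and further generic matrices. Then the rank-one matrices can be recovered in polynomial time. In particular, so can the CPD of a generic $n\times n\times K$ tensor of rank $R\le\min\{K,(1-\varepsilon)n^2\}$.

Table I compares these ranges with the earlier guarantees for a single subspace.

| Result | Non-planted part | Dimension of the subspace |
|---|---|---|
| [6] | generic | $(n-1)^2/4$ |
| [7] | generic | $(n-1)(n-2)/2$ |
| Theorem 2 | any fixed $\varepsilon$-spread space | $(1-\varepsilon)n^2$ |

TABLE I. Polynomial-time recovery of generic rank-one $n\times n$ matrices. The last row recovers the isolated components, for fixed $\varepsilon$ and large $n$.

The case $R=1$ is already of interest. Let $\mathcal A$ be a linear map on $V$ whose kernel $W$ is $\varepsilon$-spread. By (2), $W$ has codimension at least $\varepsilon n^2$. The measurement $\mathcal A(a\otimes b)$ determines $W+\mathbb C(a\otimes b)$, to which Theorem 2 applies with $\varepsilon/2$. We then solve the measurement equations within each pair of list (a), which is a problem of bounded size.

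*Corollary 3:* Fix $\varepsilon>0$ and let $n$ be large. For every linear map $\mathcal A$ with $\varepsilon$-spread kernel and generic $(a,b)$, a rank-one matrix $q$ with $\mathcal A(q)=\mathcal A(a\otimes b)$ can be computed in polynomial time. If the kernel also satisfies (4), then $q=a\otimes b$.

Polynomial-time solvability of systems of $\varepsilon n^2$ random quadratic equations was predicted heuristically in [18]. Corollary 3 concerns bilinear systems over $\mathbb C$, and it allows any coefficients that satisfy (2).

We end with the example announced in Section I. Let $I=J=n=2m$ be large and $R\le n^2/4$. Let $W_1=W_2=W$ be a generic subspace of dimension $(m-1)^2$ inside a fixed $m\times m$ block. Then $W$ contains no rank-one matrix and is $\tfrac12$-spread. If $\dim E'=\dim F'=j\le2$, the space $E'\otimes F+E\otimes F'$ has dimension $2jn-j^2$ and meets the block in dimension at most $2jm-j^2$. So (4) holds, and Theorems 1 and 2 recover all shared components.

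By contrast, linearization at level $D$ requires that
$$\operatorname{Sym}^DU\cap(\operatorname{Sym}^DE\otimes\operatorname{Sym}^DF)$$
be spanned by the $p_r^{\otimes D}$. The case $D=2$ is the condition of [1, Thm. 3], [6] and [7]. Within its block, $W$ is cut out by $2m-1$ equations. Hence $\operatorname{Sym}^DW$ contributes at least
$$\binom{m+D-1}{D}^2-(2m-1)\binom{m+D-2}{D-1}^2$$
further dimensions to this intersection. This number is positive for all $D\le\sqrt n/2$, so the condition fails at all these levels.

## IV. Conclusion

We showed that efficient recovery of generic shared rank-one components does not require generic unshared components. If both data matrices have rank at most $IJ-\varepsilon n^2$ and the unshared ranges have an $\varepsilon$-spread intersection, then uniqueness implies recovery in polynomial time. We also gave a deterministic sufficient condition for uniqueness.

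The results have limits. The aspect ratio is bounded, and the unshared factors may not be chosen in response to the shared ones. The exponent of the running time is large, and we have not analyzed bit complexity or sensitivity to noise. Whether a numerically stable method can achieve the same guarantee remains open.

## References

[1] M. Sørensen and N. D. Sidiropoulos, "Joint low-rank factorizations with shared and unshared components: Identifiability and algorithms," in *Proc. EUSIPCO*, 2019.

[2] M. Sørensen and N. D. Sidiropoulos, "Multi-set low-rank factorizations with shared and unshared components," *IEEE Trans. Signal Process.*, vol. 68, 2020.

[3] J. F. Buss, G. S. Frandsen, and J. O. Shallit, "The computational complexity of some problems of linear algebra," *J. Comput. Syst. Sci.*, vol. 58, 1999.

[4] L. De Lathauwer, "A link between the canonical decomposition in multilinear algebra and simultaneous matrix diagonalization," *SIAM J. Matrix Anal. Appl.*, vol. 28, pp. 642–666, 2006.

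[5] I. Domanov and L. De Lathauwer, "Canonical polyadic decomposition of third-order tensors: Relaxed uniqueness conditions and algebraic algorithm," *Linear Algebra Appl.*, vol. 513, pp. 342–375, 2017.

[6] N. Johnston, B. Lovitz, and A. Vijayaraghavan, "Computing linear sections of varieties: Quantum entanglement, tensor decompositions and beyond," in *Proc. FOCS*, 2023, arXiv:2212.03851.

[7] J. Dastidar, T. Weicht, and A. S. Wein, "Improving the threshold for finding rank-1 matrices in a subspace," arXiv:2504.17947, 2025.

[8] H. Derksen, N. Johnston, and B. Lovitz, "$\mathcal X$-arability of mixed quantum states," arXiv:2409.18948, 2024.

[9] L. Chiantini and C. Ciliberto, "Weakly defective varieties," *Trans. Amer. Math. Soc.*, vol. 354, 2002.

[10] A. V. Doria, S. H. Hassanzadeh, and A. Simis, "A characteristic-free criterion of birationality," *Adv. Math.*, vol. 230, 2012.

[11] D. M. Topkis, "Minimizing a submodular function on a lattice," *Oper. Res.*, vol. 26, 1978.

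[12] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, vol. 19, 2008.

[13] H. Flanders, "On spaces of linear transformations with bounded rank," *J. London Math. Soc.*, vol. 37, 1962.

[14] R. Hartshorne, *Algebraic Geometry*. Springer, 1977.

[15] H. Flenner, L. O'Carroll, and W. Vogel, *Joins and Intersections*. Springer, 1999.

[16] H. P. Decell, "An application of the Cayley–Hamilton theorem to generalized matrix inversion," *SIAM Rev.*, vol. 7, 1965.

[17] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.

[18] N. Courtois, A. Klimov, J. Patarin, and A. Shamir, "Efficient algorithms for solving overdefined systems of multivariate polynomial equations," in *Proc. EUROCRYPT*, 2000.
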